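# Nonparametric Adaptive Learning with Expanding Feedback

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

When agents act on what they have learned, the data they see next depend on their beliefs. Chen and White (1994) (CW) model this by a Robbins-Monro procedure with feedback (RMF),

$$\theta_{n+1}=\theta_n+a_nM_n(\xi_n,\theta_n),\qquad \xi_{n+1}=R_n(\xi^n,\theta^{n+1},Z_{n+1}).$$

The belief $\theta_n$ lies in a compact convex set of functions, $\xi_n$ is the state of the economy, $Z_n$ is an exogenous shock, and superscripts denote histories. CW's theorem 3.1 states that beliefs asymptotically follow an ODE $\dot\theta=\overline M(\theta)$. It rests on two hypotheses. Their A.6 is a law of large numbers for the economy with beliefs frozen. Their A.7 requires nearby belief paths to generate state paths that remain close in the long run. CW verify A.7 when the law of motion is a contraction.

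A.7 excludes sensitive dependence, although chaotic states do arise in models of learning (Hommes and Sorger, 1998; Schönhofer, 1999). If the law of motion expands distances, the actual and frozen states separate however slowly beliefs change.

To our knowledge, the general theorems of stochastic approximation do not cover this case. Kushner and Clark (1978) and Kuan and White (1994) use conditions of the same kind as A.7. The Banach space results of Perkins and Leslie (2014) and Karandikar and Rao (2024) place their conditions directly on the noise. For Markov feedback one assumes a regular solution of the Poisson equation (Benveniste, Métivier and Priouret, 1990), or else averages over all invariant laws of the frozen system (Borkar, 2006; see also Borkar, 2026). An expanding map typically has infinitely many invariant laws, so the latter results do not identify the ODE.

The closest work is in averaging theory, where the gain is a small constant $\varepsilon$ and the slow variable is finite-dimensional. For smooth hyperbolic or expanding fast motions, Kifer (2009) shows that a deviation from the ODE within time $T/\varepsilon$ has probability at most $e^{-c/\varepsilon}$. See also Dolgopyat (2005) and De Simoi and Liverani (2015). Korepanov, Kosloff and Melbourne (2017) treat piecewise expanding maps without feedback. Kifer's bound suggests that $a_n\log n\to0$ should suffice for almost-sure convergence with decreasing gains. For Lipschitz learning rules this is false.

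In this paper we obtain CW's conclusions without A.7, and we find the exact condition on the gains. The state has a finite-dimensional, piecewise expanding component, which satisfies a Lasota-Yorke inequality and has an initial density. It also has a contracting component of any dimension. The functions $M_n$ are uniformly bounded and piecewise equicontinuous, with Lipschitz constants $c_n\ge1$ such that $a_nc_n$ is small and tends to zero. We keep the frozen law of large numbers, and ask that frozen time averages forget the initial state. Then, while beliefs stay in the compact set, the ODE governs them almost surely provided

$$a_n\sum_{k\le n}a_kc_k\to0. \tag{1.1}$$

Conversely, if $a_n\log n\to0$ and (1.1) fails, there is a system of this kind whose ODE is $\dot\theta=-\theta$ and whose beliefs almost surely do not converge to zero. For Lipschitz rules that do not change over time, the exact condition is $a_n=o(n^{-1/2})$.

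The proof borrows two ideas. One is Anosov's (1960): a frozen ergodic theorem can be used if the true state avoids sets of small volume. The other is to condition on nearly flat graphs, as in the method of standard pairs (Dolgopyat, 2005; De Simoi and Liverani, 2015). Under a Lipschitz rule the conditional densities on these graphs need not stay regular. We dominate them by regular densities at a cost of $\exp(C\sum_{k\le n}a_kc_k)$. Condition (1.1) says that this cost is negligible against a large deviation bound $e^{-c/a_n}$.

Section 2 presents two examples. Section 3 states the convergence theorem, and section 4 the converse. Section 5 gives primitive conditions, which section 6 applies to the examples. Section 7 concludes. The proofs are in the mathematical appendix.

## 2. EXAMPLES

We write $\operatorname{frac}(x)$ for the fractional part of $x$.

**Example 2.1:** (Learning a Price Distribution in a Chaotic Market)

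Let $K$ be the set of distribution functions of probability laws on $[-1,4]$, regarded as a subset of $L_1[-1,4]$. Agents with belief $\theta\in K$ about the price take an action $A(\theta)\in[0,1]$. The price $x_n\in[0,3)$ obeys

$$x_{n+1}=\operatorname{frac}(kx_n)+A(\theta_{n+1})+Z_{n+1},$$

where $k\ge3$ is an integer and $Z_n\in[0,1]$. The shocks may be discrete or absent. Agents use the recursive kernel estimator

$$\theta_{n+1}=\theta_n+a_n\,[\,\mathcal K((\cdot-x_n)/h_n)-\theta_n\,].$$

Here $\mathcal K$ is the distribution function of a law on $[-1,1]$, $0<h_n\le1$, and $h_n\to0$.

Freeze the belief at $\theta$ and at $\theta'$, and start from the same price. After $n$ periods the prices differ by $[A(\theta)-A(\theta')](k^n-1)/(k-1)$ modulo one. If the bracket is irrational, however small, this difference does not stay small. Thus A.7 fails for every nonconstant continuous $A$. □

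**Example 2.2:** (A Rule with a Vanishing Perturbation)

Let $\theta=(u,v)\in K=[-1,1]^2$, with norm $|u|+|v|$. There are no shocks, $\theta_0=0$, and $x_0$ is uniform on $X=[-1,2)$. Let

$$x_{n+1}=\operatorname{frac}(3x_n)+u_{n+1},\qquad M_n(x,\theta)=\big(e_n(x,u)-u,\ \cos2\pi(x+u/2)-v\big). \tag{2.1}$$

Each $e_n$ is Lipschitz, $|e_n|\le1$, and $\sup|e_n|\to0$. With beliefs frozen, $x_n+u/2$ is tripled modulo one in each period, so the ODE is $\dot\theta=-\theta$. We shall see that whether the vanishing terms $e_n$ can prevent convergence depends on (1.1). □

## 3. THE ALGORITHM AND ITS ALMOST-SURE CONVERGENCE IN A BANACH SPACE

Let $K$ be a compact convex subset of a separable Banach space $(\mathbb B,\|\cdot\|)$. The state is $\xi=(x,y)\in X\times Y$, where $(Y,r_Y)$ is a bounded separable metric space and $X\subset\mathbb R^d$ is a bounded Borel set with Lebesgue measure $|X|>0$. The set $X$ is partitioned into Borel *cells* $X_1,\dots,X_{\bar s}$ whose boundaries have measure zero. We allow $d=0$, in which case $X$ is a point of unit mass. The recursion is

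$$\theta_{n+1}=\theta_n+a_nM_n(\xi_n,\theta_n),\quad x_{n+1}=f_n(x_n,\theta_{n+1},Z_{n+1}),\quad y_{n+1}=g_n(\xi_n,\theta_{n+1},Z_{n+1}).$$

All maps are Borel, and $f_n$ and $g_n$ take values in $X$ and $Y$. The recursion stops if the belief leaves $K$. Let $\Omega_K$ be the event that $\theta_n\in K$ for all $n$.

**ASSUMPTION H.1:** The shocks take values in a Polish space. The conditional law of $x_0$ given $(y_0,\theta_0,\{Z_n\})$ is absolutely continuous.

**ASSUMPTION H.2:** There are constants $b>0$ and $c_n\ge1$, and a nondecreasing function $\omega$ with $\omega(0+)=0$, such that $\|M_n\|\le b$ and, for $x,x'$ in the same cell,

$$\|M_n(x,y,\theta)-M_n(x',y',\theta')\|\le\min\{c_nr,\ \omega(r)\},\qquad r=|x-x'|+r_Y(y,y')+\|\theta-\theta'\|.$$

For an integrable function $\rho$ on $\mathbb R^d$, let $\operatorname{Var}\rho$ be the total variation of its distributional gradient.

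**ASSUMPTION H.3:** There are constants $\lambda>1$, $\alpha,\beta\in[0,1)$ and $L,B>0$ such that the following hold for all $n,z,y,y',\theta,\theta'$ and all $x,x'$ in the same cell.

(a) $\lambda|x-x'|\le|f_n(x,\theta,z)-f_n(x',\theta,z)|\le L|x-x'|$. On each cell, the supremum norm and the Lipschitz constant of $f_n(\cdot,\theta,z)-f_n(\cdot,\theta',z)$ are at most $L\|\theta-\theta'\|$.

(b) $r_Y\big(g_n(x,y,\theta,z),g_n(x',y',\theta',z)\big)\le\alpha\, r_Y(y,y')+L|x-x'|+L\|\theta-\theta'\|$.

(c) For integrable $\rho\ge0$ with $\operatorname{Var}\rho<\infty$, let $\mathcal L_s\rho$ be the density of the image of $\rho1_{X_s}\,dx$ under $f_n(\cdot,\theta,z)$. Then

$$\sum_s\operatorname{Var}(\mathcal L_s\rho)\le\beta\operatorname{Var}\rho+B\int\rho .$$

Part (c) is the inequality of Lasota and Yorke (1973), taken branch by branch. Parts (a) and (c) are void when $d=0$. For the next assumption, put

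$$\mu=\frac{1+\lambda}2,\quad D=\frac{2L}{1-\alpha},\quad \Gamma=L(1+b+\operatorname{diam}X),\quad \nu^*=\min\Big\{1,\frac{\lambda-1}{2\Gamma}\Big\},\quad \eta=\frac{\nu^*(1-1/\mu)}{2+D}.$$

**ASSUMPTION H.4:** The gains are nonrandom, positive and nonincreasing, with $\sum a_n=\infty$. Further, (a) $a_nc_n\to0$ and $\sup_na_nc_n\le\eta$; (b) condition (1.1) holds.

Since $na_n^2\le a_n\sum_{k\le n}a_kc_k$, H.4 implies $a_n\log n\to0$.

Let $t_n=\sum_{i<n}a_i$, and define the *window* $W(n,T)=\{i\ge n:t_{i+1}-t_n\le T\}$. The *process frozen at* $\theta\in K$ starts from $\xi_0$ and has belief $\theta$ at all times. Its state is denoted $\xi_n(\theta)$. The next assumption corresponds to CW's A.6.

**ASSUMPTION H.5:** There is a continuous $\overline M:K\to\mathbb B$ such that, for each $\theta\in K$ and $T>0$,

$$\sum_{i\in W(n,T)}a_i\,[M_i(\xi_i(\theta),\theta)-\overline M(\theta)]\to0\quad a.s.$$

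Fix $y_*\in Y$. Let $S_{i,m}(x,\theta)$ be the average of $M_i,\dots,M_{i+m-1}$ along the path that starts from $(x,y_*)$ at time $i$ with belief frozen at $\theta$. Define the following functions of the shocks:

$$\bar S_{i,m}(\theta)=\frac1{|X|}\int_XS_{i,m}(x,\theta)\,dx,\qquad \Delta_{i,m}(\theta)=\frac1{|X|}\int_X\|S_{i,m}(x,\theta)-\bar S_{i,m}(\theta)\|\,dx .$$

**ASSUMPTION H.6:** For each $\theta\in K$ there are constants $\gamma_m(\theta)\to0$ such that, for each $m$ and $T>0$,

$$\limsup_n\sum_{i\in W(n,T)}a_i\Delta_{i,m}(\theta)\le T\gamma_m(\theta)\quad a.s.$$

H.6 concerns only frozen beliefs and only time averages. It is automatic when $d=0$. For stationary economies, section 5 derives both H.5 and H.6 from an ordinary law of large numbers.

Let $\theta^0(\cdot)$ be the piecewise linear path with $\theta^0(t_n)=\theta_n$, and let $\theta^n(t)=\theta^0(t_n+t)$. A *solution* means a $K$-valued solution of $\dot\theta=\overline M(\theta)$ on $[0,\infty)$. For compact $\Theta^*\subset K$, let $da(\Theta^*)$ be the set of points from which all solutions approach $\Theta^*$. We call $\Theta^*$ *asymptotically stable* if it is Liapunov stable and $da(\Theta^*)$ contains a neighborhood of $\Theta^*$ in $K$.

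**THEOREM 3.1:** Given H.1 - H.6, almost surely on $\Omega_K$,

$$\lim_n\ \sup_{t\le T}\Big\|\sum_{i\in W(n,t)}a_i\,[M_i(\xi_i,\theta_i)-\overline M(\theta_i)]\Big\|=0\quad\text{for all }T>0, \tag{3.1}$$

and the following hold.

(i) The paths $\theta^n(\cdot)$ are $K$-valued and Lipschitz with constant $b$.

(ii) Every subsequence of $\{\theta^n(\cdot)\}$ has a further subsequence that converges uniformly on bounded intervals, and every limit is a solution.

(iii) If $\Theta^*$ is asymptotically stable and $\theta_n$ visits a compact subset of $da(\Theta^*)$ infinitely often, then $\operatorname{dist}(\theta_n,\Theta^*)\to0$.

**Remark 3.2:**

(a) The case $d=0$ is contracting feedback, as in CW's section 5. The proof then uses neither the constants $c_n$ nor H.4(a)&(b), and it is enough that $a_n\to0$. CW's abstract theorem also allows random gains, a general metric and general history dependence, which we do not treat.

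(b) A closed ball of a separable Hilbert space is compact in the norm $(\sum_j4^{-j}\langle\theta,e_j\rangle^2)^{1/2}$, where $\{e_j\}$ is an orthonormal basis. If the assumptions hold in this norm, the theorem gives convergence in the weak topology.

(c) CW's 1994 statement assumes only that each $M_n$ is continuous. Some uniformity in $n$, such as the modulus $\omega$, is needed even under A.7. To see this, take $K=[-1,1]$, $a_n=1/(n+2)$ and $\xi_n=(\theta_n,\theta_{n-1})$, with $\theta_0=0$ and $\theta_{-1}=-1$. Let

$$M_n((y,y'),\theta)=\min\{1,\ \min(1,(n+1)^2|y-y'|)-\theta\}.$$

Then $\overline M(\theta)=-\theta$, but $\theta_n=n/(n+1)\to1$.

## 4. NECESSITY OF THE CONDITION ON THE GAINS

**THEOREM 4.1:** Let $0<a_n\le1/2$ be nonincreasing, with $\sum a_n=\infty$ and $a_n\log n\to0$. Let $c_n\ge1$.

(i) Suppose $\limsup_na_n\sum_{k\le n}\min\{a_kc_k,1\}>0$. Then the $e_n$ in Example 2.2 can be chosen so that H.1 - H.3, H.5 and H.6 hold, with Lipschitz constants $9c_n$ and $\overline M(\theta)=-\theta$, and $\theta_n\in K$ for all $n$, but almost surely $\theta_n\not\to0$.

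(ii) Suppose $\limsup_n\sqrt n\,a_n>0$. Then the same conclusion holds for the same law of motion, with $K=[-1,1]^2\times[0,1]$ and a single update function $M$ that is independent of $n$ and has Lipschitz constant at most $9$.

In the construction, the learner uses very small perturbations over a long period to aim the state at an unstable fixed point, to be reached at a chosen date. The state then stays near that point long enough to displace the belief. The idea of steering chaotic orbits by small perturbations is familiar from Shinbrot, Ott, Grebogi and Yorke (1990). Here the amount of steering is limited by the Lipschitz constants.

**COROLLARY 4.2:** There is an absolute constant $\eta_0>0$ with the following property. Let $a_n,c_n$ satisfy the standing hypotheses of Theorem 4.1, with $a_nc_n\to0$ and $\sup a_nc_n\le\eta_0$. Consider all RMFs with Lipschitz constants $O(c_n)$ that satisfy the assumptions of section 3 other than H.4(b). The conclusions of Theorem 3.1 hold for all of them if and only if (1.1) holds. When $c_n\equiv1$, they hold for all those with time-invariant $M$ if and only if $\sqrt n\,a_n\to0$.

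**Remark 4.3:**

(a) For contracting feedback, CW's D.3 imposes $\sum(a_nc_n)^2<\infty$, with $c_n$ the Lipschitz constant in the state. By Kronecker's lemma, the weaker condition $\sum a_n^2c_n<\infty$ already gives (1.1). For example, let $a_n=a(n+1)^{-p}$ and $c_n=(n+1)^q$, with $0<p\le1$, $q\ge0$ and $a$ small. Square summability requires $q<p-1/2$. H.4 holds when $q<2p-1$, and Theorem 4.1(i) applies whenever $q\ge2p-1$.

(b) The bound on $\sup a_nc_n$ in H.4(a) cannot be omitted. One large step can place the state exactly on an unstable orbit with positive probability. This is shown after the proof of Theorem 4.1.

## 5. SUFFICIENT CONDITIONS

The first result is classical (Lasota and Yorke, 1973; Góra and Boyarsky, 1989). We include a proof because we need the branchwise form.

**LEMMA 5.1:** Suppose the cells are nondegenerate boxes and H.3(a) holds with $\lambda>1+\sqrt d$. Suppose each branch of $f_n(\cdot,\theta,z)$ extends to a $C^2$ diffeomorphism of a neighborhood of the closed cell onto its image, with second derivatives on the cell bounded uniformly in $(n,\theta,z)$. Then H.3(c) holds.

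**PROPOSITION 5.2:** Suppose H.1 - H.3 hold, $f_n$ and $g_n$ do not depend on $n$, and $M_n\to M$ uniformly. Let the gains be nonrandom, positive and nonincreasing, with $\sum a_n=\infty$ and $a_n\log n\to0$. Suppose that either

(a) $\{Z_n\}$ is stationary and ergodic, and $\sup_nna_n<\infty$; or

(b) $\{Z_n\}$ is i.i.d., possibly constant.

Define $S_m(x,\theta)$ as $S_{0,m}(x,\theta)$ with $M$ in place of $M_n$. If for each $\theta\in K$ there is $\overline M(\theta)\in\mathbb B$ with

$$E\int_X\|S_m(x,\theta)-\overline M(\theta)\|\,dx\to0, \tag{5.1}$$

then H.5 and H.6 hold.

Condition (5.1) holds whenever the frozen sample means converge to $\overline M(\theta)$ almost surely from almost every initial $x$. No rate of mixing is required, and continuity of $\overline M$ is part of the conclusion.

## 6. APPLICATIONS

**PROPOSITION 6.1:** In Example 2.1, suppose H.1 holds, $\{Z_n\}$ is stationary and ergodic, and $|A(\theta)-A(\theta')|\le c\|\theta-\theta'\|$ with $c<1$. Let $a_n=1/(n+n_0)$ with $n_0\ge1/\eta$. Let $U$ be uniform on $[0,1]$ and independent of $Z_1$. Then there is a unique $\theta^*\in K$ that is the distribution function of $U+Z_1+A(\theta^*)$. From any initial belief in $K$,

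$$\sup_t|\theta_n(t)-\theta^*(t)|\to0\quad a.s.$$

Thus agents learn the self-confirming price distribution, for any bandwidths tending to zero. □

**PROPOSITION 6.2:** In Example 2.2, if H.4 holds for the Lipschitz constants of $M_n$, then $\theta_n\to0$ almost surely. □

## 7. SUMMARY

The ODE analysis of nonparametric learning does not require the state to be stable. Under the assumptions of section 3 it remains valid when part of the state is chaotic. The price is condition (1.1), which is exact for this class of systems. For a fixed Lipschitz rule, small gains of order $1/n$ are admissible, while gains of order $n^{-1/2}$ can fail.

Several questions remain. In our model the contracting component affects the expanding one only through beliefs, and it would be useful to allow a direct effect. We have not determined the exact condition on the gains for smoother rules, nor have we studied rates of convergence.

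## 8. MATHEMATICAL APPENDIX

**Definitions and Notations:** The *data* are $(y_0,\theta_0,\{Z_n\})$. For fixed data, the path is a function of $x_0$. Let $G$ be the Borel set of $x_0$ for which the belief never leaves $K$. For a frozen process, $G=X$. By H.1, a measurable statement that holds for almost every $x_0\in G$, for almost all data, holds almost surely on $\Omega_K$. We suppress the shocks in $f_n$, and write $H_*\rho$ for the density of the image of $\rho\,dx$ under $H$.

We use Kirszbraun's theorem: a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant (Federer, 1969, 2.10.43). We also use the change of variables formula for Lipschitz maps and three facts about variation (Evans and Gariepy, 1992, chapters 3 and 5). Mollification does not increase $\operatorname{Var}$. The functional $\operatorname{Var}$ is lower semicontinuous in $L_1$. By the Sobolev and Hölder inequalities,

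$$\int_E\rho\le C_d\,|E|^{1/d}\operatorname{Var}\rho. \tag{a.1}$$

Put $\nu_{-1}=0$ and $\nu_n=\nu_{n-1}/\mu+(2+D)a_nc_n$. Under H.4(a), $a_n\le\nu_n\le\nu^*$ and $\sum_{k\le n}\nu_k=O(\sum_{k\le n}a_kc_k)$.

**LEMMA A.1:** Given H.2, H.3 and H.4(a), fix the data. Let $x_0,x_0'\in G$ be such that $x_k$ and $x_k'$ share a cell for every $k<n$. Then

$$\|\theta_n-\theta_n'\|\le(\nu_{n-1}/\mu)\,|x_n-x_n'|,\qquad r_Y(y_n,y_n')\le D\,|x_n-x_n'|.$$

If $x_n$ and $x_n'$ also share a cell, then $\|\theta_{n+1}-\theta'_{n+1}\|\le\nu_n|x_n-x_n'|$.

**Proof:** The two displayed bounds are trivial for $n=0$. Suppose they hold at $n$ and that $x_n,x_n'$ share a cell. Put $\delta=|x_n-x_n'|$. By H.2,

$$\|\theta_{n+1}-\theta'_{n+1}\|\le[\nu_{n-1}/\mu+a_nc_n(2+D)]\,\delta=\nu_n\delta.$$

H.3(a) gives $|x_{n+1}-x'_{n+1}|\ge(\lambda-L\nu_n)\delta\ge\mu\delta$. H.3(b) gives $r_Y(y_{n+1},y'_{n+1})\le(\alpha D+2L)\delta=D\delta$. Hence the bounds hold at $n+1$. □

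The next lemma is the main estimate. It says that the state spends little time well inside sets of small volume.

**LEMMA A.2:** Given H.2 - H.4, for each $\varepsilon>0$ there is $\delta>0$, independent of the data, with the following property. Fix the data, $r>0$, and Borel sets $E_i\subset X$ with $|X\setminus E_i|\le\delta$. Then for almost every $x_0\in G$ and all $T>0$,

$$\limsup_n\sum_{i\in W(n,T)}a_i\,1\{\operatorname{dist}(x_i,E_i)>r\}\le\varepsilon T.$$

The same holds for every frozen process. For frozen processes, H.4(a)&(b) may be replaced by $a_n\log n\to0$.

**Proof:** If $d=0$, take $\delta=1/2$. Assume $d\ge1$.

*Step 1: learning acts as a small bi-Lipschitz perturbation.* For a word $w=s_0\cdots s_{n-1}$ of cell indices, let

$$C_w=\{x_0\in G:x_k\in X_{s_k}\text{ for all }k<n\}.$$

If $C_w$ is nonempty, let $\theta_w$ be the value of $\theta_n$ at one of its points. By Lemma A.1, on $C_{ws}$ we have $\|\theta_{n+1}-\theta_w\|\le(\operatorname{diam}X+b)\nu_n$. Hence, for two points of $C_{ws}$, H.3(a) gives

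$$\begin{aligned}\big|[x_{n+1}-f_n(x_n,\theta_w)]-[x'_{n+1}-f_n(x_n',\theta_w)]\big|&\le L\|\theta_{n+1}-\theta_w\|\,|x_n-x_n'|+L\|\theta_{n+1}-\theta'_{n+1}\|\\&\le\Gamma\nu_n|x_n-x_n'|\\&\le q_n\,|f_n(x_n,\theta_w)-f_n(x_n',\theta_w)|,\end{aligned}$$

where $q_n=\Gamma\nu_n/\lambda\le(\lambda-1)/(2\lambda)<1/2$. By Kirszbraun's theorem there is a map $H_{ws}$ of $\mathbb R^d$, equal to the identity plus a $q_n$-Lipschitz map, such that

$$x_{n+1}=F_{ws}(x_n)\ \text{ on }C_{ws},\qquad\text{where } F_{ws}=H_{ws}\circ f_n(\cdot,\theta_w)\ \text{ on }X_s.$$

The map $H_{ws}$ is a bi-Lipschitz bijection. The map $F_{ws}$ expands distances by at least $(1-q_n)\lambda\ge\mu$. For a frozen process take $q_n=0$ and let $H_{ws}$ be the identity.

Put $j_n=(1-q_n)^{-d-1}$ and $J_n=\prod_{k<n}j_k$. The absolute Jacobian of $H=H_{ws}$ lies between $(1-q_n)^d$ and $(1+q_n)^d$, and $H^{-1}$ has Lipschitz constant at most $(1-q_n)^{-1}$. Therefore, for $\rho\ge0$,

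$$j_n^{-1}H_*\rho\le\rho\circ H^{-1}\le j_nH_*\rho,\qquad\operatorname{Var}(\rho\circ H^{-1})\le j_n\operatorname{Var}\rho. \tag{a.2}$$

The last inequality follows from the chain rule for smooth $\rho$, and by mollification in general.

*Step 2: a dominating Markov chain.* We discard the Jacobian of $H_{ws}$, which may be irregular. Let $\rho_\emptyset$ be the indicator of a fixed cube containing $X$. Define

$$\rho_{ws}=(\mathcal L_s\rho_w)\circ H_{ws}^{-1},$$

with $\mathcal L_s$ taken for $f_n(\cdot,\theta_w)$. Set $\rho_{ws}=0$ if $C_{ws}$ is empty. By (a.2) and induction on the length $n$ of $w$, the image of Lebesgue measure on $C_w$ under $x_0\mapsto x_n$ has a density bounded by $J_n\rho_w$. In particular, $|C_w|\le J_n\int\rho_w$. We may therefore ignore words with $\int\rho_w=0$.

Let $Q$ be the law of a Markov chain on words that starts at the empty word and moves from $w$, of length $n$, to $ws$ with probability $\int\rho_{ws}\big/(j_n\int\rho_w)$. By (a.2) these probabilities sum to at most one. The remaining probability goes to an absorbing dead state. The chain visits $w$ with probability $Q(w)=\int\rho_w/(J_n\int\rho_\emptyset)$, so

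$$|C_w|\le J_n^2\,Q(w)\int\rho_\emptyset. \tag{a.3}$$

Let $\mathcal F_n$ be the filtration of the chain. Put $V_n=\operatorname{Var}\rho_w/\int\rho_w$ if the chain is at $w$ at time $n$, and $V_n=0$ if it is dead. By (a.2) and H.3(c),

$$E_Q[V_{n+1}\mid\mathcal F_n]\le\beta V_n+B. \tag{a.4}$$

*Step 3: $V_i$ is seldom large.* Let $\chi=\log[2/(1+\beta)]>0$. Choose $R\ge V_0+B/(1-\beta)$ with $B/R\le\chi\varepsilon$. For $n\le N$ put

$$\Pi=\prod_{i=n}^N\frac{V_i+R}{\beta V_i+B+R}.$$

Successive conditioning with (a.4) gives $E_Q[(V_{N+1}+R)\Pi]\le E_Q[V_n+R]\le2R$. Thus $E_Q\Pi\le2$. Every factor of $\Pi$ is at least $e^{-B/R}$, and a factor with $V_i>R$ is at least $e^{\chi-B/R}$. By Markov's inequality, for $u>0$,

$$Q\Big[\sum_{i=n}^N\big(1\{V_i>R\}-\varepsilon\big)>u/\chi\Big]\le2e^{-u}. \tag{a.5}$$

*Step 4: small sets are seldom visited under $Q$.* Choose $\delta$ with $C_dR\,\delta^{1/d}\le\varepsilon$. Choose $l$ with $\mu^{-l}\operatorname{diam}X\le r$.

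Let $w$ have length $i$, and let $w'=ws_0\cdots s_l$ with $C_{w'}$ nonempty. Let $D_{w'}$ be the set of points $z_0$ whose orbit $z_{k+1}=F_{ws_0\cdots s_k}(z_k)$ satisfies $z_k\in X_{s_k}$ for $0\le k\le l$. By Step 1, $D_{w'}$ has diameter at most $r$, and it contains $x_i$ whenever $x_0\in C_{w'}$. For fixed $w$ these sets are disjoint subsets of $X$.

By (a.2), $\rho_{ws}\le j_i\,(F_{ws})_*(\rho_w1_{X_s})$. Iterating this inequality gives

$$Q(w'\mid w)\le\int_{D_{w'}}\rho_w\Big/\int\rho_w.$$

Let $I_i=1$ if at time $i+l+1$ the chain is at a word $w'$ with $D_{w'}\cap E_i=\emptyset$, and let $I_i=0$ otherwise. Summing over $w'$ and using (a.1), we get $E_Q[I_i\mid\mathcal F_i]\le C_d\delta^{1/d}V_i$.

Hence $I_i'=I_i1\{V_i\le R\}$ satisfies $E_Q[e^{I_i'}\mid\mathcal F_i]\le e^{2\varepsilon}$. It is also $\mathcal F_{i+l+1}$-measurable. So $E_Q\exp\sum(I_i'-2\varepsilon)\le1$ when the sum runs over the indices of $[n,N]$ in one residue class modulo $l+1$. By convexity,

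$$E_Q\exp\Big[\frac1{l+1}\sum_{i=n}^N(I_i'-2\varepsilon)\Big]\le1.$$

Together with (a.5), this yields

$$Q\Big[\sum_{i=n}^N(I_i-3\varepsilon)>(l+1+1/\chi)\,u\Big]\le3e^{-u}. \tag{a.6}$$

*Step 5: return to Lebesgue measure.* Now evaluate $I_i$ along the sequence of cells visited from $x_0\in G$. If $\operatorname{dist}(x_i,E_i)>r$, then $I_i=1$.

The event in (a.6) is determined by time $N+l+1$. Take $u=2\log J_{N+l+1}+3\log(N+1)$. By (a.3), the corresponding set of $x_0$ has measure at most $3(N+1)^{-3}\int\rho_\emptyset$. This is summable over all pairs $n\le N$. Put

$$\Lambda_N=1+\log(N+1)+\sum_{k\le N}a_kc_k,$$

omitting the sum for a frozen process. Since $\log j_k\le2(d+1)q_k$ and $q_k<1/2$, we have $u=O(\Lambda_N)$. By the Borel-Cantelli lemma there is a constant $C$ such that, for almost every $x_0\in G$, all large $n$ and all $N\ge n$,

$$\sum_{i=n}^N(I_i-3\varepsilon)\le C\Lambda_N.$$

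As the gains are nonincreasing, summation by parts gives

$$\sum_{i=n}^Na_i(I_i-3\varepsilon)\le C\Big[a_n\Lambda_n+\sum_{i=n+1}^Na_i(\Lambda_i-\Lambda_{i-1})\Big].$$

The conditions on the gains give $a_n\Lambda_n\to0$ and $\Lambda_i-\Lambda_{i-1}\to0$. So the right side tends to zero when $\{n,\dots,N\}=W(n,T)$. This proves the lemma with $3\varepsilon$ in place of $\varepsilon$. □

**LEMMA A.3:** Given H.1 - H.4, fix $\theta\in K$. Let $\zeta_{i,m}$ be measurable functions of the shocks with $\|\zeta_{i,m}\|\le b$. Suppose H.6 holds at $\theta$ with $\zeta_{i,m}$ in place of $\bar S_{i,m}(\theta)$. Then for each $\varepsilon>0$ there are nonrandom $m$ and $r>0$ such that, for each $T>0$, almost surely on $\Omega_K$,

$$\limsup_n\ 1\Big\{\max_{i\in W(n,T)}\|\theta_i-\theta\|\le r\Big\}\ \Big\|\sum_{i\in W(n,T)}a_i[M_i(\xi_i,\theta_i)-\zeta_{i,m}]\Big\|\le\varepsilon T.$$

The same holds almost surely, with the same $m$ and $r$, for each frozen process. For frozen processes, H.4(a)&(b) may be replaced by $a_n\log n\to0$.

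**Proof:** Write $\Delta_{i,m}$ for the mean distance of $S_{i,m}(\cdot,\theta)$ from $\zeta_{i,m}$. Take $\delta$ from Lemma A.2, and put $\delta'=\varepsilon\delta/(2|X|)$. Choose $m$ so that

$$\gamma_m(\theta)\le\varepsilon\delta',\qquad \frac1m\sum_{j<m}\min\{2b,\omega(\alpha^j\operatorname{diam}Y)\}\le\varepsilon.$$

By the second inequality and H.3(b), changing the initial $y$ changes a frozen $m$-period average by at most $\varepsilon$. Call $i$ *regular* if $\Delta_{i,m}\le\delta'$. By the first inequality, the sum of $a_i$ over the irregular $i\in W(n,T)$ has upper limit at most $\varepsilon T$.

Let $\mathcal N$ be the closed $r_1$-neighborhood of the cell boundaries. By H.3(a), taking a preimage under $f_n(\cdot,\theta)$ multiplies measure by at most $\bar s$. Choose $r_1>0$ so that $m\bar s^{\,m}|\mathcal N|\le\delta/2$.

For regular $i$, let $E_i$ be the set of $x$ such that $\|S_{i,m}(x,\theta)-\zeta_{i,m}\|\le\varepsilon$ and the frozen orbit from $x$ avoids $\mathcal N$ at times $i,\dots,i+m-1$. Markov's inequality and the choice of $r_1$ give $|X\setminus E_i|\le\delta$. For irregular $i$, let $E_i=X$. These sets depend only on the data.

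Suppose $i$ is regular, $\operatorname{dist}(x_i,E_i)\le r$, $\|\theta_i-\theta\|\le r$ and $mba_i\le r$. Then the beliefs at times $i,\dots,i+m$ are within $2r$ of $\theta$. Pick $\bar x\in E_i$ with $|x_i-\bar x|\le2r$, and compare the actual path with the frozen path from $(\bar x,y_i)$.

As long as the two paths have shared cells, H.3(a)&(b) keep them within $C_mr$ of each other during the block. Here distance is measured as in H.2, and $C_m$ is nonrandom. If $C_mr<r_1$, the paths continue to share cells, because the frozen path avoids $\mathcal N$. Choose $r$ so that $C_mr<r_1$ and $\omega(C_mr)\le\varepsilon$. Then the actual average

$$\hat S_i=\frac1m\sum_{j<m}M_{i+j}(\xi_{i+j},\theta_{i+j})$$

satisfies $\|\hat S_i-\zeta_{i,m}\|\le3\varepsilon$.

For all other $i$ this norm is at most $2b$. By Lemma A.2, over windows on which $\|\theta_i-\theta\|\le r$,

$$\limsup_n\sum_{i\in W(n,T)}a_i\|\hat S_i-\zeta_{i,m}\|\le(3+4b)\varepsilon T.$$

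Finally, sums of $M_i(\xi_i,\theta_i)-\hat S_i$ over consecutive indices telescope and have norm at most $2mb$. Summation by parts bounds their weighted sum over $W(n,T)$ by $2mba_n\to0$. Rescaling $\varepsilon$ completes the proof. □

**PROOF OF THEOREM 3.1:** H.5 implies $\|\overline M\|\le b$. Fix $\varepsilon>0$. For each $\theta\in K$ take $m(\theta)$ and $r(\theta)$ from Lemma A.3, with $\zeta_{i,m}=\bar S_{i,m}(\theta)$. Reduce $r(\theta)$ so that $\|\overline M(\theta')-\overline M(\theta)\|\le\varepsilon$ whenever $\|\theta'-\theta\|\le r(\theta)$.

Cover $K$ by finitely many balls of radius $r(\theta)/2$, with centers $\theta$ in a set $K_0$. Choose $0<\tau\le\varepsilon$ with $2b\tau\le\min_{K_0}r(\theta)$. For each $n$ there is then a center $\theta\in K_0$ with $\|\theta_i-\theta\|\le r(\theta)$ throughout $W(n,\tau)$. With $m=m(\theta)$, write

$$\begin{aligned}M_i(\xi_i,\theta_i)-\overline M(\theta_i)={}&[M_i(\xi_i,\theta_i)-\bar S_{i,m}(\theta)]+[\bar S_{i,m}(\theta)-M_i(\xi_i(\theta),\theta)]\\&+[M_i(\xi_i(\theta),\theta)-\overline M(\theta)]+[\overline M(\theta)-\overline M(\theta_i)].\end{aligned}$$

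Apply Lemma A.3 to the first two brackets and H.5 to the third. Since $K_0$ and $\tau$ are nonrandom, almost surely on $\Omega_K$,

$$\limsup_n\Big\|\sum_{i\in W(n,\tau)}a_i[M_i(\xi_i,\theta_i)-\overline M(\theta_i)]\Big\|\le3\varepsilon\tau.$$

For large $n$ and $t\le T$, the window $W(n,t)$ splits into at most $T/(\tau-a_n)$ consecutive windows of this kind and a remainder with total gain at most $\tau$. So the upper limit in (3.1) is at most $3\varepsilon T+2b\varepsilon$. Letting $\varepsilon\to0$ along a sequence proves (3.1). The rest follows Kushner and Clark (1978).

(i) This holds because $K$ is convex and $\|M_n\|\le b$.

(ii) Convergent subsequences exist by the Arzelà-Ascoli theorem. By (3.1), uniform continuity of $\overline M$, and $a_n\to0$,

$$\theta^n(t)-\theta^n(0)-\int_0^t\overline M(\theta^n(s))\,ds\to0$$

uniformly on bounded intervals. Hence every limit is a solution.

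(iii) By (ii), some limit solution starts in $da(\Theta^*)$. So $\operatorname{dist}(\theta^0(t),\Theta^*)$ has lower limit zero. Suppose its upper limit exceeds some $\varepsilon>0$. Choose $0<\delta<\varepsilon$ such that solutions starting within $\delta$ of $\Theta^*$ remain at distance less than $\varepsilon$ and approach $\Theta^*$.

There are intervals $[s_k,s_k']$, with $s_k\to\infty$, on which the distance goes from $\delta$ to $\varepsilon$ without falling below $\delta$. By (i) and (ii), a subsequence of $\theta^0(s_k+\cdot)$ converges to a solution starting at distance $\delta$. If $s_k'-s_k$ is bounded along this subsequence, the solution reaches distance $\varepsilon$. Otherwise it stays at distance at least $\delta$ forever. Both cases contradict the choice of $\delta$. □

**PROOF OF THEOREM 4.1:** We use Lemma 5.1 and Proposition 5.2, whose proofs do not depend on this theorem. Put $\varepsilon_k=\min\{a_kc_k,1\}$ and $L_n=\sum_{k<n}\varepsilon_k$. In case (ii) take $c_k=1$, so that $L_n=t_n\ge na_n$. In both cases there is $\delta>0$ with $a_nL_n\ge\delta$ for infinitely many $n$. Write $\langle\cdot\rangle$ for distance to the nearest integer.

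*Step 1: a change of variable.* Let $\kappa_n=\sum_{j\ge1}3^{-j}\prod_{i=n}^{n+j-1}(1-a_i)$. Then $0\le\kappa_n\le1/2$, $\kappa_n\to1/2$, and $3\kappa_n=(1-a_n)(1+\kappa_{n+1})$. By (2.1), $w_n=x_n+\kappa_nu_n$ satisfies

$$w_{n+1}=3w_n+(1+\kappa_{n+1})a_ne_n(x_n,u_n)\pmod1. \tag{a.7}$$

*Step 2: the perturbations.* Let $\psi$ have period one, with $\psi(p)=p$ on $[-1/4,1/4]$ and $\psi(p)=1/2-p$ on $[1/4,3/4]$. We define the $e_k$ in rounds $j=1,2,\dots$, the first beginning at time zero.

Suppose round $j$ begins at $n'$. It ends, and the next round begins, at a nonrandom $n$ with $a_nL_n\ge\delta$. We take $n$ as large as needed below. Put

$$\ell=\lceil\delta/(10a_n)\rceil,\qquad N=n-\ell,\qquad r=\begin{cases}\lceil2\log_3(1/a_n)\rceil&\text{in case (i)},\\ \lceil2\log_3(1/a_n)+2t_n\rceil&\text{in case (ii)}.\end{cases}$$

In case (i), $\ell+r\le(1/10+o(1))L_n$, and $L_n\le n$. In case (ii), $\ell+r=O(t_n)=o(n)$, so that $\sum_{N-r\le k<n}a_k=o(t_n)$. In either case, for large $n$ we have $N-r>n'$ and

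$$A\equiv\tfrac12\sum_{n'\le k<N-r}\varepsilon_k\ge0.4L_n\ge0.4\,\delta/a_n. \tag{a.8}$$

Set $e_k=0$ for $N-r\le k<n$. For $n'\le k<N-r$ set

$$e_k(x,u)=-\frac{\varepsilon_k\,\psi\big(3^{N-k}(x+\kappa_ku)\big)}{2a_k(1+\kappa_{k+1})\,3^{N-k-1}}.$$

Then $e_k$ has Lipschitz constant at most $3c_k/2$, and $|e_k|\le3^{-r}/a_n\le a_n$. Each new belief is a convex combination of points of $K$, so beliefs stay in $K$. By (a.7), $w_{k+1}$ is, modulo one, a piecewise affine function of $w_k$ with nonzero slopes. Hence every $w_k$ has a density modulo one.

*Step 3: the state is steered.* For $n'\le k\le N$ let $\pi_k=3^{N-k}w_k$ modulo one. By (a.7),

$$\pi_{k+1}=\pi_k-\tfrac12\varepsilon_k\psi(\pi_k)\quad(k<N-r),\qquad \pi_{N-r}=\pi_N=w_N .$$

The law of $w_{n'}$ was fixed by the earlier rounds. By the Riemann-Lebesgue lemma, $\pi_{n'}$ converges in law to the uniform distribution as $N\to\infty$. So for large $n$, with probability at least $1-2^{-j}$,

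$$1/2-\langle\pi_{n'}\rangle\ge2^{-j-2}.$$

We work on this event. While $\langle\pi_k\rangle>1/4$, each step multiplies $1/2-\langle\pi_k\rangle$ by $1+\varepsilon_k/2\ge e^{\varepsilon_k/4}$. The $\varepsilon_k$ in this phase therefore sum to at most $3j+1$. Afterwards each step up to time $N-r$ multiplies $\langle\pi_k\rangle$ by $1-\varepsilon_k/2$. Thus $\langle w_N\rangle\le e^{2j-A}$, and

$$\langle w_k\rangle\le3^\ell e^{2j-A}\qquad(N\le k<n).$$

This bound tends to zero as $n\to\infty$, by (a.8) and $(\log3)/10<0.4$. Since also $\kappa_k\to1/2$, for large $n$ we have $\cos2\pi(x_k+u_k/2)\ge1/2$ for all $N\le k<n$. Moreover $\prod_{N\le k<n}(1-a_k)\le e^{-\ell a_n}\le e^{-\delta/10}$. The recursion for $v$ then gives

$$v_n+|v_N|\ge\tfrac12(1-e^{-\delta/10}).$$

By the Borel-Cantelli lemma, almost surely this holds in all but finitely many rounds. Hence $\theta_n\not\to0$ almost surely.

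*Step 4: the assumptions in case (i).* Take as cells the intervals $[s/3,(s+1)/3)$ in $X$, and let $Y$ be a point. H.1 is clear. H.3 holds by Lemma 5.1, with $\lambda=L=3$. The $e_n$ are Lipschitz and tend uniformly to zero, so they have a common modulus of continuity. Hence H.2 holds with $b=5$ and constants $9c_n$.

By ergodicity of the tripling map, the frozen orbit from almost every $x$ is equidistributed modulo one. This gives (5.1) with $\overline M(\theta)=-\theta$. Proposition 5.2(b) gives H.5 and H.6.

*Step 5: a time-invariant rule in case (ii).* Add a third coordinate with $\sigma_0=1$ and $\sigma_{k+1}=(1-a_k)\sigma_k$. Then $\sigma_k\downarrow0$ and $\sigma_k\ge e^{-2t_k}$. For $k$ in the round ending at $n$, the choice of $r$ gives $|e_k|\le a_ne^{-2t_n}\le a_k\sigma_k$.

Define $e(x,u,\sigma_k)=e_k(x,u)$ and $e(x,u,0)=0$, and interpolate linearly in $\sigma$. Since $\sigma_k-\sigma_{k+1}=a_k\sigma_k$, and these differences are nonincreasing, $e$ has Lipschitz constant at most $2$ in $\sigma$. Hence

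$$M(x,u,v,\sigma)=\big(e(x,u,\sigma)-u,\ \cos2\pi(x+u/2)-v,\ -\sigma\big)$$

has Lipschitz constant at most $9$ and norm at most $5$, in the sum norm. It generates the same $(x_n,u_n,v_n)$. Each $e(\cdot,u,\sigma)$ has period one and mean zero. So the argument of Step 4 applies, again with $\overline M(\theta)=-\theta$. □

For Remark 4.3(b), take $e_n=0$ for $n\ge1$ and $e_0(x,u)=-3\psi_0(x)/[(1+\kappa_1)a_0]$. Here $\psi_0$ is Lipschitz, $|\psi_0|\le a_0/3$, and $\psi_0(x)=x$ near zero. By (a.7), with positive probability $w_n=0$ modulo one for all $n\ge1$. On that event $v_n\to1$.

**PROOF OF COROLLARY 4.2:** Sufficiency is Theorem 3.1. For necessity, let $\eta_0=\eta/9$, with $\eta$ computed for $\lambda=L=3$, $\alpha=0$, $b=5$ and $\operatorname{diam}X=3$. The systems of Theorem 4.1 then satisfy H.4(a) and violate Theorem 3.1(iii).

When $c_n\equiv1$, (1.1) reads $a_nt_n\to0$. This implies $na_n^2\to0$. Conversely, $a_n=o(n^{-1/2})$ gives $t_n=o(n^{1/2})$, and hence $a_nt_n\to0$. □

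**PROOF OF LEMMA 5.1:** Let $\rho\ge0$ be smooth, and let $f$ be the branch on $X_s$. Then $(\mathcal L_s\rho)\circ f=\rho/|\det Df|$ on $X_s$, and $\|Df^{-1}\|\le1/\lambda$. The map $f$ multiplies surface measure by at most $|\det Df|/\lambda$. Changing variables in the interior and on the boundary gives

$$\operatorname{Var}(\mathcal L_s\rho)\le\lambda^{-1}\int_{X_s}|\nabla\rho|+\lambda^{-1}\int_{\partial X_s}\rho+C\int_{X_s}\rho .$$

On a segment $[0,h]$ we have $\rho(0)+\rho(h)\le\int|\rho'|+(2/h)\int\rho$. Applying this in each coordinate direction of the box gives

$$\int_{\partial X_s}\rho\le\sqrt d\int_{X_s}|\nabla\rho|+C'\int_{X_s}\rho.$$

Summing over $s$ yields H.3(c) with $\beta=(1+\sqrt d)/\lambda$. Mollification and lower semicontinuity extend it to general $\rho$. □

**PROOF OF PROPOSITION 5.2:** Fix $\theta$ and $m$. Since $M_n\to M$ uniformly,

$$\frac1{|X|}\int_X\|S_{i,m}(x,\theta)-\overline M(\theta)\|\,dx=\Psi_i+o(1)\quad\text{as }i\to\infty,$$

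where $\Psi_i$ is a fixed bounded function of $(Z_{i+1},\dots,Z_{i+m})$. By (5.1), $\gamma_m\equiv E\Psi_0\to0$ as $m\to\infty$, and $\|\overline M(\theta)\|\le b$.

We claim that $\sum_{i\in W(n,T)}a_i(\Psi_i-\gamma_m)\to0$ almost surely. In case (a), $\sum_{k\le i}(\Psi_k-\gamma_m)=o(i)$ by the ergodic theorem. Summation by parts then bounds the window sum by $o(1)(2na_n+T)$. In case (b), split the sum into $m$ sums of independent terms. Since $\sum_{W(n,T)}a_i^2\le Ta_n$, Hoeffding's inequality bounds the probability of any fixed deviation by $2me^{-c/a_n}$ for some $c>0$. This is summable because $a_n\log n\to0$. The claim follows.

Thus H.6 holds with $\overline M(\theta)$ in place of $\bar S_{i,m}(\theta)$. By the triangle inequality, H.6 itself holds with constants $2\gamma_m$.

Now use Lemma A.3 with $\zeta_{i,m}=\overline M(\theta)$. Applied to the process frozen at $\theta$, it gives the limit in H.5. Applied to the process frozen at $\theta'$, where $\|\theta'-\theta\|\le r$, and combined with that limit at $\theta'$, it gives $\|\overline M(\theta')-\overline M(\theta)\|\le\varepsilon$. So $\overline M$ is continuous. □

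**PROOF OF PROPOSITION 6.1:** The set $K$ is convex, and compact by Helly's theorem. Beliefs stay in $K$. H.2 holds with $b=5$, $c_n=1$ and $\omega(r)=r$. Also $M_n(x,\theta)$ is within $h_n$ of $1\{\cdot\ge x\}-\theta$. H.3 follows from Lemma 5.1, with cells of length $1/k$. H.4 holds by the choice of $n_0$.

Let $\Phi(\theta)$ be the distribution function of $U+Z_1+A(\theta)$. Freeze $\theta$, take $x_0$ uniform on $[0,3)$, and condition on the shocks. Each $U_j=\operatorname{frac}(kx_j)$ is uniform, and $U_{j+l}=k^lU_j+\text{const}$ modulo one. Hence the indicators of $\{U_j\le s\}$ and $\{U_{j+l}\le s'\}$ have covariance at most $k^{-l}$ in absolute value.

Since $x_{j+1}=U_j+A(\theta)+Z_{j+1}$, the average $m^{-1}\sum_{j<m}1\{x_j\le t\}$ has conditional variance $O(1/m)$. Its conditional mean tends to $\Phi(\theta)(t)$ by the ergodic theorem. Integrating over $t$ gives (5.1) with $\overline M(\theta)=\Phi(\theta)-\theta$. So Proposition 5.2(a) applies.

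Finally, $\|\Phi(\theta)-\Phi(\theta')\|=|A(\theta)-A(\theta')|\le c\|\theta-\theta'\|$, so $\Phi$ has a unique fixed point $\theta^*$. Variation of constants and Gronwall's inequality give $\|\theta(t)-\theta^*\|\le e^{-(1-c)t}\|\theta(0)-\theta^*\|$ for every solution. By Theorem 3.1(iii), $\theta_n\to\theta^*$ in $L_1$ almost surely. The convergence is uniform because the $\theta_n$ are distribution functions and $\theta^*$ is continuous. □

**PROOF OF PROPOSITION 6.2:** Beliefs stay in $K$ because $a_n\le1$ and $|e_n|\le1$. Step 4 of the proof of Theorem 4.1 verifies H.1 - H.3, H.5 and H.6. Apply Theorem 3.1(iii) with $\Theta^*=\{0\}$. □

## REFERENCES

1. Anosov, D.V. (1960): "Averaging in Systems of Ordinary Differential Equations with Rapidly Oscillating Solutions," *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 24, 721-742.

2. Benveniste, A., M. Métivier and P. Priouret (1990): *Adaptive Algorithms and Stochastic Approximations*. Berlin: Springer-Verlag.

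3. Borkar, V.S. (2006): "Stochastic Approximation with 'Controlled Markov' Noise," *Systems and Control Letters*, 55, 139-145.

4. Borkar, V.S. (2026): "Stochastic Approximation in Non-Markovian Environments Revisited," arXiv:2603.21091.

5. Chen, X. and H. White (1994): "Nonparametric Adaptive Learning with Feedback," second draft. Later published in *Journal of Economic Theory*, 82 (1998), 190-222. Our citations refer to the 1994 draft.

6. De Simoi, J. and C. Liverani (2015): "The Martingale Approach after Varadhan and Dolgopyat," arXiv:1402.0090.

7. Dolgopyat, D. (2005): "Averaging and Invariant Measures," *Moscow Mathematical Journal*, 5, 537-576.

8. Evans, L.C. and R.F. Gariepy (1992): *Measure Theory and Fine Properties of Functions*. Boca Raton: CRC Press.

9. Federer, H. (1969): *Geometric Measure Theory*. New York: Springer-Verlag.

10. Góra, P. and A. Boyarsky (1989): "Absolutely Continuous Invariant Measures for Piecewise Expanding $C^2$ Transformations in $\mathbb R^N$," *Israel Journal of Mathematics*, 67, 272-286.

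11. Hommes, C. and G. Sorger (1998): "Consistent Expectations Equilibria," *Macroeconomic Dynamics*, 2, 287-321.

12. Karandikar, R.L. and B.V. Rao (2024): "Stochastic Approximation in Infinite Dimensions," arXiv:2402.17258.

13. Kifer, Y. (2009): "Large Deviations and Adiabatic Transitions for Dynamical Systems and Markov Processes in Fully Coupled Averaging," *Memoirs of the American Mathematical Society*, 201; arXiv:0710.2405.

14. Korepanov, A., Z. Kosloff and I. Melbourne (2017): "Averaging and Rates of Averaging for Uniform Families of Deterministic Fast-Slow Skew Product Systems," *Studia Mathematica*, 238; arXiv:1509.06772.

15. Kuan, C.M. and H. White (1994): "Adaptive Learning with Nonlinear Dynamics Driven by Dependent Processes," *Econometrica*, 62, 1087-1114.

16. Kushner, H.J. and D.S. Clark (1978): *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. New York: Springer-Verlag.

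17. Lasota, A. and J.A. Yorke (1973): "On the Existence of Invariant Measures for Piecewise Monotonic Transformations," *Transactions of the American Mathematical Society*, 186, 481-488.

18. Perkins, S. and D.S. Leslie (2014): "Stochastic Fictitious Play with Continuous Action Sets," *Journal of Economic Theory*, 152, 179-213.

19. Schönhofer, M. (1999): "Chaotic Learning Equilibria," *Journal of Economic Theory*, 89, 1-20.

20. Shinbrot, T., E. Ott, C. Grebogi and J.A. Yorke (1990): "Using Chaos to Direct Trajectories to Targets," *Physical Review Letters*, 65, 3215-3218.
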